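# The Price of Being Model-Free in Robust Constrained Average Cost MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free algorithms solve robust average cost MDPs with $\tilde O(\epsilon^{-2})$ samples, but their guarantees degrade to $\epsilon^{-4}$ or $\epsilon^{-6}$ once a constraint is added. We show that, when optimality is measured against all policies, this gap is real and is caused by memory.

Consider $S\ge1/\epsilon$ states, two actions, one constraint and bounded bias span. We prove that the minimax sample complexity of agents with $M$ bits of memory is
$$\tilde\Theta\left(S\epsilon^{-2}+S^3M^{-2}\epsilon^{-4}\right).$$
With the usual model-free memory $\tilde O(S)$, this is $\tilde\Theta(S\epsilon^{-4})$.

If learning must end before deployment, no number of samples suffices for a model-free learner. For $\epsilon\le1/S$, a near-optimal policy with $o(S)$ writable bits can need a description of $\Omega(S^2)$ bits, essentially the size of the model.

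Fast mixing removes the gap: under it, our model-free algorithm has sample complexity $\epsilon^{-2-o(1)}$. None of our upper bounds needs a slackness or performance-gap assumption.

## 1 Introduction

A policy trained in a simulator must remain effective and safe when the real dynamics differ from the simulated ones. Robust Constrained Markov Decision Processes (RCMDPs) model this requirement by evaluating the cost and each constraint under the worst transitions in an uncertainty set. For systems that run continually, the natural criterion is the average cost.

Satheesh et al. (2025) introduced average cost RCMDPs and, partly to save memory, studied model-free methods. Their actor critic algorithm uses $\tilde O(\epsilon^{-4})$ samples under a slackness assumption and $\tilde O(\epsilon^{-6})$ without it. Both bounds rely on an assumed performance-gap inequality. Since $\tilde O(\epsilon^{-2})$ samples suffice without constraints, they ask whether better algorithms or stronger lower bounds can close the gap, and whether their assumptions can be weakened.

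We answer these questions with the best history-dependent policy as the benchmark. Following Strehl et al. (2006) and Jin et al. (2018), we treat being model-free as a restriction on space. A model-free learner has $o(S^2A)$ memory, and typically $\tilde O(SA)$.

**Challenges and Contributions.** A lower bound must explain why a single fixed task requires more than a few value functions. We show that nature can force the Lagrange multiplier to follow a random walk of $\Theta(\epsilon^{-2})$ steps over $\Theta(\epsilon^{-1})$ values. Each value calls for an unrelated policy, and the agent must either store these policies or keep relearning them.

A matching algorithm must prevent nature from moving the multiplier any faster than a random walk. This requires a new update rule.

Our contributions are the following.

- We prove matching upper and lower bounds on the memory–sample trade-off for one constraint. The lower bound allows adaptive sampling, including during deployment, and also holds for ergodic instances with Wasserstein uncertainty.
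- We prove that one constraint can force a near-optimal policy to be as large as the transition model.
- We give model-free algorithms with sample complexity $\tilde O(\epsilon^{-4})$ for any number of constraints, and $\epsilon^{-2-o(1)}$ for one constraint under fast mixing. The second case includes contamination sets of any fixed radius.

## 2 Related Work

### 2.1 Model-Free and Robust RL

For ordinary MDPs with a generative model, $\tilde O(SA)$ memory is compatible with the rate $\epsilon^{-2}$ (Lee et al., 2025), and even with minimax optimality (arXiv:2612.20059). The same rate is known for robust average cost MDPs, using model-free methods (Xu et al., 2025; Roch et al., 2025) or plug-in methods (Yang et al., 2026). Our critic is the anchored iteration of Lee et al. (2025), adapted to robust operators and warm starts.

Sun et al. (2019) separate model-based from model-free learning with rich observations, under a different definition. Richens et al. (2025) show that an agent able to pursue a rich family of goals must encode a model. Our bounds concern a single tabular task.

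### 2.2 Robust Constrained MDPs

Over stationary policies, strong duality fails (Wang et al., 2022), which has motivated primal-only methods (Ganguly et al., 2025; Satheesh et al., 2025). Kitamura et al. (2026) show that feasibility over this class is NP-hard in the discounted setting.

Ganguly and Ghosh (2025) show that Markov policies can be suboptimal. They give a model-based $\tilde O(\epsilon^{-2})$ guarantee in finite horizon, against policies that are feasible on every trajectory.

### 2.3 Games with Vector Payoffs

With history-dependent policies, an RCMDP is an approachability problem (Blackwell, 1956; Shimkin and Shwartz, 1993). Such problems reduce to online learning (Abernethy et al., 2011), and Yu et al. (2021) use this reduction for model-based learning in episodic games. Chatterjee and Doyen (2016) show that mean-payoff games with linearly many objectives can require linearly many bits of strategy memory.

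Nature's strategy in our lower bound uses the martingales of beliefs of Aumann and Maschler (1995).

| Method | Setting | Memory | Sample complexity |
|---|---|---|---|
| Xu et al. (2025) | Unconstrained | Model-free | $\tilde O(\epsilon^{-2})$ |
| Satheesh et al. (2025) | Constrained, with / without slackness | Model-free | $\tilde O(\epsilon^{-4})$ / $\tilde O(\epsilon^{-6})$ |
| This work | One constraint, bounded span | $\tilde O(SA)$ | $\tilde\Theta(\epsilon^{-4})$ |
| This work | One constraint, bounded span | $\tilde O(SA/\epsilon)$ | $\tilde\Theta(\epsilon^{-2})$ |
| This work | One constraint, fast mixing | $\tilde O(SA)$ | $\epsilon^{-2-o(1)}$ |

*Table 1: Robust average cost MDPs. The second row has a stationary benchmark and assumes a performance-gap inequality. The third and fourth rows take $S\ge1/\epsilon$ and suppress the factor $S$.*

## 3 Formulation

### 3.1 Robust Average Cost MDPs

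There are $S$ states, $A$ actions, a known initial state and an unknown nominal kernel $P^\circ$. At each step, nature chooses the law of the next state from a set $\mathcal P_s^a$. Its choice may depend on past states and actions.

Except where stated, we use *relocation sets*
$$\mathcal P_s^a=\Big\{\sum_xP^\circ_{s,a}(x)\,q_x:\ q_x\in\mathcal Q_x\Big\},$$
where each $\mathcal Q_x\subseteq\Delta(\mathcal S)$ is known, nonempty, compact and convex. Their support function is
$$\sigma_{s,a}(v)=\max_{p\in\mathcal P_s^a}p\cdot v=P^\circ_{s,a}\cdot\phi(v),\qquad \phi(v)(x)=\max_{q\in\mathcal Q_x}q\cdot v.$$

**Contamination Uncertainty Set.** This is the case $\mathcal Q_x=(1-R)\delta_x+R\,\Delta(\mathcal S)$.

**Wasserstein Uncertainty Sets.** The $W_\infty$ ball of radius $R$ is obtained when $\mathcal Q_x$ consists of all distributions supported within distance $R$ of $x$. Our sample complexity lower bound also covers $W_l$ balls for finite $l$.

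### 3.2 Robust Constrained Average Cost MDPs

The costs $c_0,\dots,c_I:\mathcal S\times\mathcal A\to[-1,1]$ and thresholds $b\in[-1,1]^I$ are known. For a history-dependent policy $\pi$, let
$$g_i^\pi=\sup_\kappa\limsup_{T\to\infty}\frac1T\,\mathbb E_{\pi,\kappa}\sum_{t<T}c_i(s_t,a_t),$$
where $\kappa$ ranges over nature's strategies. We assume that the constraints are feasible and define
$$g^*=\inf\{g_0^\pi:\ g_i^\pi\le b_i\text{ for all }i\ge1\}.$$

For a probability vector $\lambda$, put $c_\lambda=\sum_i\lambda_ic_i$ and
$$\mathbf T_\lambda v(s)=\min_a\{c_\lambda(s,a)+\sigma_{s,a}(v)\}.$$
When $I=1$, we identify $\lambda$ with its weight on $c_1$. Write $\mathrm{sp}(v)=\max v-\min v$. The operator $\mathbf T_\lambda$ is monotone and commutes with adding constants, so it is nonexpansive in span.

**Assumption 1 (Bounded span).** For some $H\ge1$ and every $\lambda$, there are a scalar $\rho_\lambda$ and a vector $h_\lambda$ with $\mathbf T_\lambda h_\lambda=h_\lambda+\rho_\lambda$ and $\mathrm{sp}(h_\lambda)\le H$.

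**Assumption 2 (Mixing).** For some $\tau\ge1$ and all $\lambda,v$, we have $\mathrm{sp}(v-h_\lambda)\le\tau\,\mathrm{sp}(\mathbf T_\lambda v-v)$.

Assumption 1 is always in force. We write $\tau=\infty$ when Assumption 2 is dropped. Under contamination, $\mathbf T_\lambda$ contracts the span by $1-R$, so both hold with $\tau=1/R$ and $H=2/R$.

Evaluating $\mathbf T_\lambda v-v$ at a maximizer and a minimizer of $v-h_\lambda$ gives
$$\min(\mathbf T_\lambda v-v)\le\rho_\lambda\le\max(\mathbf T_\lambda v-v).\tag{1}$$

The following form of Blackwell's condition takes the place of strong duality.

**Lemma 1.** Let $u\in\mathbb R^{I+1}$. Some policy satisfies $g_i^\pi\le u_i$ for all $i$ if and only if $\rho_\lambda\le\lambda\cdot u$ for all $\lambda$.

**Agents with bounded memory.** An *$M$-bit agent* controls the system for $T$ steps. It can read the known data, $T$, the current time and the current state, and it may randomize. Before any action, it may adaptively query a simulator for samples from rows $P^\circ_{s,a}$ of its choice. It retains only $M$ bits between observations.

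The agent is *$\epsilon$-optimal* if, against every strategy of nature, its expected average costs over the $T$ steps are at most $g^*+\epsilon,b_1+\epsilon,\dots,b_I+\epsilon$.

The *sample complexity* $N$ of a class of instances is the least integer with the following property. For every $T\ge N$, some $M$-bit agent makes at most $N$ queries and is $\epsilon$-optimal on the whole class.

Thus $N$ bounds both the number of queries and the transient. The transient must be counted because real transitions are also data, and the limiting average ignores any finite number of them. Training first and then running the resulting policy is a special case of this protocol.

Throughout, $\tilde O$ hides polylogarithmic factors in the problem parameters.

## 4 Proposed Algorithm: Actor Critic with a Lazy Multiplier

The agent works in blocks. In each block it chooses a weight $\lambda$ and plays a policy that is nearly optimal for $c_\lambda$. A critic supplies this policy, along with a value vector $v$ and an estimate $D$ of $\sigma(v)$.

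**Lemma 2 (Critic).** Let $0<\xi'\le\xi\le B$. Suppose that $\mathrm{sp}(v_0-h_\lambda)\le B$ and $e_0:=\|D_0-\sigma(v_0)\|_\infty\le\xi-\xi'$. Algorithm 2 uses $\tilde O(SAB^2\xi'^{-2}\log(2/\delta))$ queries. With probability at least $1-\delta$, its output $(v,D,\pi,\hat\rho)$ satisfies
$$\|D-\sigma(v)\|_\infty\le e_0+\xi',\qquad \mathrm{sp}(v-h_\lambda)\le5B,\qquad \mathrm{sp}(\mathbf T_\lambda v-v)\le34\xi,$$
as well as $\hat\rho\le\rho_\lambda$ and
$$c_\lambda(s,\pi(s))+\sigma_{s,\pi(s)}(v)\le v(s)+\hat\rho+34\xi\quad\text{for all }s.\tag{2}$$

A *cold start* uses $v_0=0$, $D_0=0$ and $B=H$. Without constraints, one cold start gives $N=\tilde O(SAH^2\epsilon^{-2})$ with $\tilde O(SA)$ bits.

With constraints, the agent must sample again whenever $\lambda$ leaves the range for which it has stored policies. A bounded martingale makes only $O(\theta^{-2})$ moves of size $\theta$ in expectation. The next lemma gives an online learner that behaves similarly against every sequence.

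**Lemma 3 (Lazy multiplier).** Let $\theta\in(0,1]$, $J\ge0$, $n\ge3$ and $\Lambda=74\log n$. Algorithm 3 chooses $\lambda_t\in[0,1]$ before seeing $y_t\in[-1,1]$. On every sequence of length $n'\le n$, both
$$\max_{\mu\in[0,1]}\sum_t(\mu-\lambda_t)y_t\qquad\text{and}\qquad\sum_{t<n'}|\lambda_{t+1}-\lambda_t|$$
are at most
$$R_J(n')=(3\Lambda/\theta)^J+2\Lambda^{J/2}\sqrt{n'}.$$
For each $j\le J$, time is divided into at most $(\Lambda/\theta^2)^j$ *level-$j$ epochs*. During each such epoch, $\lambda_t$ stays in an interval of length at most $\theta^j$ that is known when the epoch begins. Epochs and intervals are nested across levels.

The rule pairs a slow learner with a fast one that runs in a small window around it. Whenever nature moves the slow learner, the fast learner earns a profit. This profit pays for making the next move harder to trigger.

**Algorithm 1 (one constraint).** The inputs are an accuracy $\xi$, an integer $m\le1/\xi$, a depth $J\ge1$, and $n$ blocks of length $\ell$. Set $\theta=(m\xi)^{1/J}$ and $\xi'=\xi/(J+1)$. In block $t$:

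1. Obtain $\lambda_t$ from Algorithm 3.
2. For $j=0,\dots,J$, if a level-$j$ epoch begins, divide its interval into $m$ equal parts. Run the critic at the $m$ midpoints on shared samples, overwriting the old level-$j$ outputs.
3. Select the level-$J$ output $(v_t,\pi_t,\hat\rho_t)$ whose weight $\hat\lambda_t$ is closest to $\lambda_t$.
4. Let $\beta_t$ be the least number in $[-1,1]$ with $\hat\lambda_t\cdot(\beta_t,b)\ge\hat\rho_t$, or $1$ if there is none.
5. Play $\pi_t$ for $\ell$ steps. Let $z_t$ be the cost vector at a uniformly random step of the block, minus $(\beta_t,b)$.
6. Send $y_t=(z_{t,1}-z_{t,0})/4$ to Algorithm 3.

Step 4 removes the need to know $g^*$. Reservoir sampling implements Step 5 with memory independent of $\ell$. Algorithms 2 and 3 appear in Appendix A, and Lemmas 1–3 are proved in Appendix B.

## 5 Theoretical Analysis

**Theorem 4 (Upper bounds).** Let $\epsilon\in(0,1)$ and let $m\ge1$ be an integer.

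(a) For any $I$, memory $\tilde O(SA+I)$ suffices for $N=\tilde O(SAH^2\epsilon^{-4})$.

(b) For $I=1$, memory $\tilde O(mSA)$ suffices for
$$N=\tilde O\left(\frac{SAH^2}{\epsilon^2}\Big(1+\frac1{m^2\epsilon^2}\Big)+\frac H{\epsilon^3}\right).$$

(c) For $I=1$ and $\tau<\infty$, memory $\tilde O(mSA)$ suffices for
$$N=\epsilon^{-2-o(1)}\,\tilde O\big(SA(H^2+\tau^2/m^2)+\tau\big).$$

For the lower bounds, let $\mathcal C(S,\tau)$ be the class with $S$ states, $A=2$, $I=1$, $H=40$ and mixing parameter $\tau$. Put
$$d_*=\min\{S,\tau,1/\epsilon\}.$$
We assume that $d_*$ exceeds a universal constant, and write $c$ for a small universal constant. In both lower bounds, nature uses a sequence of kernels fixed in advance.

We first consider learning that ends before deployment. A *policy format* is a fixed rule with an $M$-bit read-only table and $w$ writable bits. It chooses actions and updates the writable bits using this memory, the known data, the state, the time and fresh randomness. Stationary policies have $w=0$, and policies that track a discretized budget have logarithmic $w$.

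**Theorem 5 (Policy size).** Suppose that a format with $w\le cS$ contains, for every instance in $\mathcal C(S,\tau)$, a policy with $g_0^\pi\le g^*+\epsilon$ and $g_1^\pi\le b_1+\epsilon$. Then $M\ge cSd_*$.

In particular, if $\tau\ge S$ and $\epsilon\le1/S$, then $M\ge cS^2$. A learner with $o(S^2A)$ bits cannot hold such a policy, however many samples it draws.

Theorem 5 is tight up to logarithms when $S,\tau\ge1/\epsilon$. One can store the critic's policy and gain at $O(1/\epsilon)$ weights and repeatedly run the agent of Theorem 4(a) from this table. This takes $\tilde O(S/\epsilon)$ read-only bits and $\tilde O(1)$ writable bits.

An agent that keeps learning during deployment avoids this obstruction, but pays in samples.

**Theorem 6 (Memory–sample lower bound).** For $M\ge S$, the sample complexity of $\mathcal C(S,\tau)$ satisfies
$$N\ge c\,\frac S{\epsilon^2}\left(1+\Big(\frac{Sd_*}M\Big)^2\right).$$
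If $M\le cSd_*$, this holds even when the agent's initial memory is an arbitrary function of the instance. It also holds for $W_l$ uncertainty sets of any finite order $l\ge1$ and positive radius, on instances where every stationary policy and kernel induce an irreducible aperiodic chain.

Theorems 4 and 6 together determine the trade-off.

**Corollary 7.** Suppose that $\min\{\tau,1/\epsilon\}\le S$ and that $M/S$ exceeds a sufficiently large polylogarithm of $S/\epsilon$. Then the sample complexity of $\mathcal C(S,\tau)$ is
$$\frac S{\epsilon^2}\left(1+\Big(\frac{S\min\{\tau,1/\epsilon\}}M\Big)^2\right).$$
This holds up to logarithmic factors when $\tau\ge1/\epsilon$, and up to a further factor $\epsilon^{-o(1)}$ otherwise.

The proofs are in Appendix C. The lower bounds have three steps.

- We construct an instance in which each of $\Theta(d_*)$ weights has its own optimal policy, described by $\Theta(S)$ independent hidden bits.
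- Nature plays optimally for a weight that follows a random walk. Because the walk is a martingale, any excess in the moving weighted cost appears in one of the two original costs.
- In $L^2$ steps, the walk spreads over about $L$ weights. If $L\gg M/S$, the agent cannot remember their policies and needs $\Omega(S/\epsilon^2)$ new observations. This happens $\Theta(d_*^2/L^2)$ times.

## 6 Conclusion

For average cost RCMDPs with bounded span, the optimal model-free exponent of $1/\epsilon$ is four. With one constraint and $S\ge1/\epsilon$, either more memory or fast mixing lowers it to two, and Corollary 7 describes the transition.

Several questions remain open. Our lower bounds do not apply when the benchmark is restricted to stationary policies. Our upper bounds do not cover total variation or finite-order Wasserstein sets, whose support functions are nonlinear in $P^\circ$. We also have not determined the sharp dependence on $A$ and $H$, or the full trade-off for several constraints.

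## Appendix A. Missing Algorithms from Section 4

**Algorithm 2 (Critic, after Lee et al., 2025).** Set
$$K=\lceil B/\xi\rceil,\qquad q=128B^2\xi'^{-2}\log(K+1)\log(2SAK/\delta).$$
Write $U_k(s)=\min_a(c_\lambda+D_k)(s,a)$. For $k=1,\dots,K$:

1. Set $v_k=\frac2{k+2}v_0+\frac k{k+2}U_{k-1}$.
2. For each $(s,a)$, draw $\lceil q/(k+1)\rceil$ samples from $P^\circ_{s,a}$. Obtain $D_k(s,a)$ by adding the sample mean of $\phi(v_k)-\phi(v_{k-1})$ to $D_{k-1}(s,a)$.

Return $v_K$, $D_K$, a policy $\pi$ attaining the minimum in $U_K$, and $\hat\rho=\min(U_K-v_K)-\xi$.

**Algorithm 3 (Lazy multiplier).** At depth $0$, run projected online gradient ascent on $[0,1]$ with step sizes $t^{-1/2}$.

At depth $J+1$, set $r=\theta/6$, $x_1=0$ and $\Delta_e=(1+r^2)^{e-1}$. In epoch $e$, start a fresh copy of the depth-$J$ algorithm, set $Y_e=0$, and repeat:

1. Receive $u_t\in[0,1]$ from the copy and put $w_t=x_e+\theta(u_t-\frac12)$. Play the projection $\lambda_t$ of $w_t$ onto $[0,1]$.
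2. Set $\tilde y_t=0$ if $(w_t-\lambda_t)y_t>0$, and $\tilde y_t=y_t$ otherwise. Send $\tilde y_t$ to the copy and add it to $Y_e$.
3. If $|Y_e|\ge\Delta_e$, set $x_{e+1}=x_e+rY_e/\Delta_e$ and end the epoch.

The whole run is the level-$0$ epoch. The level-$(j+1)$ epochs are the level-$j$ epochs of the copies.

Step 2 is the constraint reduction of Cutkosky (2020). Updating only when accumulated gradients cross a threshold appears in Zhang et al. (2022).

**Precision.** Unless a critic call fails, all stored numbers are polynomially bounded. Storing them with $\tilde O(1)$ bits adds an arbitrarily small inverse-polynomial error to the inequalities below. We omit these terms.

## Appendix B. Missing Proofs for Sections 3 and 4

### Proof of Lemma 1

Let nature always choose a row attaining $\sigma_{s,a}(h_\lambda)$. Telescoping the Bellman equation gives $\mathbb E\sum_{t<T}c_\lambda\ge T\rho_\lambda-H$ for every policy. Hence $\sum_i\lambda_ig_i^\pi\ge\rho_\lambda$, which proves necessity.

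For sufficiency, play in stages, with stage $j$ consisting of $j^2$ blocks of length $j$. Within a stage, choose $\lambda_t$ by exponential weights on the vectors $z_t=(\text{block average cost})-u$. In block $t$, act greedily for $h_{\lambda_t}$.

Telescoping gives $\mathbb E[\lambda_t\cdot z_t]\le H/j$ against every nature. The regret over a stage is $O(j)$, so its expected average costs are at most $u+O(1/j)$. The length of a stage is asymptotically negligible compared with the total length of its predecessors. Thus $g^\pi\le u$. ∎

This proof applies to any compact $(s,a)$-rectangular sets satisfying Assumption 1.

### Proof of Lemma 2

Suppose that $\|D_j-\sigma(v_j)\|_\infty\le\xi$ for all $j<k$. Nonexpansiveness, induction and $K\xi\le2B$ give
$$\mathrm{sp}(v_k-h_\lambda)\le B+2k\xi\le5B,\qquad \mathrm{sp}(U_j-v_0)\le8B\quad(j<k).$$

Let $a_k=\mathrm{sp}(v_k-v_{k-1})$. Every entry of $\phi(v_k)-\phi(v_{k-1})$ lies between the minimum and maximum of $v_k-v_{k-1}$. The same is therefore true of $D_k-D_{k-1}$ and $U_k-U_{k-1}$. Subtracting consecutive updates yields
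$$a_k\le\frac{16B}{(k+1)(k+2)}+\frac{k-1}{k+1}a_{k-1}.$$
By induction, $a_k\le16B/(k+1)$.

For each $(s,a)$, the error $D_k-\sigma(v_k)$ is a martingale. Stop it at the first iteration at which any entry exceeds $\xi$ in absolute value. The squared ranges of its single-sample increments sum to at most $256B^2\log(K+1)/q$. The Azuma–Hoeffding inequality and a union bound show that, with probability at least $1-\delta$, no entry ever moves more than $\xi'$ from its initial value. On this event stopping never occurs, and the bounds above hold through iteration $K$.

Now
$$U_K-v_K=(U_K-U_{K-1})+\tfrac2{K+2}(U_{K-1}-v_0)$$
has span at most $32B/K\le32\xi$. Also, $\|U_K-\mathbf T_\lambda v_K\|_\infty\le\xi$. These two facts and the error bound on $D_K$ give the residual bound and (2). Finally, (1) gives $\hat\rho\le\rho_\lambda$.

The number of queries per state-action pair is at most $K+q\log(K+1)$. ∎

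### Proof of Lemma 3

We use the standard bound for gradient ascent (Zinkevich, 2003). Suppose the steps $\eta_1,\dots,\eta_E$ are nonincreasing, the gradients are $Y_e$, and all iterates are within $D$ of the comparator. Then the regret is at most $D^2/(2\eta_E)+\frac12\sum_e\eta_eY_e^2$.

At depth $0$, both regret and movement are thus at most $2\sqrt{n'}$. Assume the lemma at depth $J$, and consider a run at depth $J+1$ with $E$ epochs of lengths $n_e$.

If $E\ge2$, then $\Delta_{E-1}\le n$. Hence $E\le2+2r^{-2}\log n\le\Lambda/\theta^2$. This gives the claimed number of epochs. The claims about intervals follow because projection is monotone and nonexpansive.

For $\mu\in[0,1]$, Step 2 ensures that $(\mu-\lambda_t)y_t\le(\mu-w_t)\tilde y_t$. Since $|Y_e|\le\Delta_e+1\le2\Delta_e$, the center moves by at most $2r$ per epoch. It cannot move up from above $1+3r$, or down from below $-3r$. Therefore $|\mu-x_e|\le2$.

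The centers follow gradient ascent with steps $r/\Delta_e$. Moreover,
$$\Delta_E=1+r^2\sum_{e<E}\Delta_e\le1+r^2\sum_e|Y_e|.$$
Consequently,
$$\sum_e(\mu-x_e)Y_e\le\frac{2\Delta_E}r+r\sum_e|Y_e|\le\frac2r+3r\sum_e|Y_e|.$$
Within epoch $e$, comparing the copy with the better endpoint of $[0,1]$ gives
$$\sum_{t\in e}(x_e-w_t)\tilde y_t\le\theta R_J(n_e)-3r|Y_e|.$$
The terms in $|Y_e|$ cancel, so the regret is at most $12/\theta+\theta\sum_eR_J(n_e)$.

The movement is at most $\theta R_J(n_e)$ within epoch $e$, and at most $2\theta$ between epochs. By Cauchy–Schwarz, both regret and movement are therefore at most
$$\frac{2\Lambda}\theta+\frac\Lambda\theta\Big(\frac{3\Lambda}\theta\Big)^J+2\theta\Lambda^{J/2}\sqrt{En'}\le R_{J+1}(n').\qquad∎$$

## Appendix C. Missing Lemmas and Proofs for Section 5

### C.1 Proof of Theorem 4

Let $\xi$ be a small constant multiple of $\epsilon$, and replace $m$ by $\min\{m,\lfloor1/\xi\rfloor\}$. The three agents are as follows.

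- **(a)** Choose $\lambda_t$ by exponential weights on the vectors $z_t$. In each block, cold-start the critic at $\hat\lambda_t=\lambda_t$ with $\xi'=\xi$, and follow Steps 4–5 of Algorithm 1. Set $n_0=\lceil\xi^{-2}\log(I+2)\rceil$.
- **(b)** Use Algorithm 1 with $J=1$ and cold starts.
- **(c)** Use Algorithm 1 with $J=\lceil\sqrt{\log(1/\xi)}\rceil$. Level $0$ uses cold starts. A call at level $j\ge1$ starts from the nearest level-$(j-1)$ output, with $B=38\tau\theta^{j-1}/m$.

In (b) and (c), let $n_0$ be the least positive integer with $n_0\ge(222\log(2n_0))^J\xi^{-2}$. This is $\tilde O(\xi^{-2})$ in (b) and $\xi^{-2-o(1)}$ in (c).

Given $T$, set $\ell=\lfloor T/n_0\rfloor$ and $n=\lfloor T/\ell\rfloor\in[n_0,2n_0]$. We require $T$ to be large enough that $\ell\ge H/\xi$ in (a) and (b), and $\ell\ge\tau$ in (c). At most $\xi T$ steps are left over. Choose $\delta$ so that the total failure probability of the critic calls is at most $\xi$.

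**Validity of the warm starts.** If $v$ is a successful output at weight $\lambda'$, Assumption 2 gives
$$\mathrm{sp}(v-h_\lambda)\le\tau(34\xi+4|\lambda-\lambda'|).\tag{3}$$
At level $j$, both $|\lambda-\lambda'|$ and $\xi$ are at most $\theta^{j-1}/m$, so the chosen $B$ is valid. The inherited estimation error is at most $j\xi'\le\xi-\xi'$. Hence Lemma 2 applies.

**Optimality and feasibility.** Exponential weights in (a), and Lemma 3 with $R_J(n)\le3\xi n$ in (b) and (c), give
$$\max_i\sum_tz_{t,i}\le\sum_t\hat\lambda_t\cdot z_t+O(\xi n).\tag{4}$$
Here we used that $\hat\lambda_t$ is within $\xi$ of $\lambda_t$.

Let $t^*$ be the last block before a critic call fails, with $t^*=n$ if none fails. The event $\{t\le t^*\}$ is determined before block $t$ is played. On this event, Lemma 1 gives $\hat\rho_t\le\rho_{\hat\lambda_t}\le\hat\lambda_t\cdot(g^*,b)$. So the inequality in Step 4 has a solution, and $\beta_t\le g^*$.

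Write $s^t$ for the first state of block $t$. Telescoping (2) gives
$$\mathbb E\sum_{t\le t^*}\hat\lambda_t\cdot z_t\le34\xi n+\frac1\ell\,\mathbb E\sum_{t\le t^*}\big(v_t(s^t)-v_t(s^{t+1})\big).$$
In (a) and (b), the last sum is at most $6Hn$. In (c), summation by parts bounds it by
$$\mathrm{sp}(v_1)+\sum_{t<t^*}\mathrm{sp}(v_{t+1}-v_t)=O(\tau\xi n).$$
This uses (3), the movement bound in Lemma 3, and $\mathrm{sp}(h_\lambda)\le2\tau$, which is Assumption 2 at $v=0$.

Blocks after $t^*$ contribute $O(\xi n)$ in expectation. Thus (4) gives $\mathbb E\sum_tz_{t,i}\le O(\xi n)$ for every $i$. Since $\mathbb E\beta_t\le g^*+2\xi$, the agent is $O(\xi)$-optimal.

**Resources.** A batch of cold starts costs $\tilde O(SAH^2\xi^{-2})$ queries. There are $n$ batches in (a), and at most $1+\Lambda/(m\xi)^2$ in (b). In (c), level $j\ge1$ costs
$$(\Lambda/\theta^2)^j\,\tilde O\Big(\frac{SA\tau^2\theta^{2j-2}}{m^2\xi^2}\Big)\le\Lambda^J\theta^{-2}\,\tilde O\Big(\frac{SA\tau^2}{m^2\xi^2}\Big),$$
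and $\Lambda^J\theta^{-2}=\xi^{-o(1)}$. Adding the required transient gives the stated bounds on $N$.

Algorithm 1 stores $m(J+1)$ critic outputs of $\tilde O(SA)$ bits each. The agent in (a) stores one output and $I+1$ weights. ∎

### C.2 The Hard Instances

Let $c_0$ be a sufficiently small universal constant, and let $d$ be the largest power of $4$ with $d\le c_0d_*$. Define
$$\gamma=120\epsilon,\qquad \alpha=\frac1{4d},\qquad \mu_k=\frac{k+1/2}d\quad(0\le k<d).$$
Then $d\gamma\le1/2$ and $\alpha\ge\gamma/2$. We call the indices $k$ *tasks*.

Let $V$ be a Hadamard matrix of order $\sqrt d$, and put $W=V\otimes V$. We write indices as pairs, so that $W_{jk}=V_{j'k'}V_{j''k''}$. The columns of $W$ are orthogonal sign vectors.

We use two kinds of nodes, both with zero costs.

- A *min node* is a state whose two actions lead to two given successors.
- A *max node* is a cluster with one state for each of its successors, and each state leads to its own successor. Nominal transitions into the node go to its first state. Its *value* under a vector $v$ is the maximum of $v$ over the cluster.

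All other states are singleton clusters. Let $\mathcal Q_x$ consist of all distributions on the cluster of $x$. This gives a $W_\infty$ ball for the metric with distance $R$ within clusters and $2R$ between them.

The instance has four parts. Where only one behavior is described, both actions have that behavior.

1. **Root and penalty.** The initial state $o$ has both costs equal to $-(1-\gamma)/2$ and leads to a uniformly random decision state. The state $z$ has both costs equal to $1$ and leads to $o$.

2. **Tests.** For each task $k$ and each sign, a max node $\mathsf{loop}_{k,\pm}$ has successors $o$ and a state $y_{k,\pm}$. The state $y_{k,\pm}$ has two actions:
   - *Pay* leads to $z$ at zero cost.
   - *Wait* has cost $c_\lambda=\alpha\pm(\lambda-\mu_k)$, which defines $c_0,c_1\in[-1,1]$. It leads to $z$ with probability $\alpha$ and to $\mathsf{loop}_{k,\pm}$ otherwise.

   The min node $\mathsf{test}_k$ has the two loops as successors.

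3. **Circuit.** For each $u$, form a max node over the tests with $k'=u$. For each $j'$ and sign $\varsigma'$, form a max node over $o$ and those preceding nodes with $V_{j'u}=\varsigma'$. Do the same for the second halves of the indices.

   For each $(j,\varsigma',\varsigma'')$, form a min node over the nodes $(j',\varsigma')$ and $(j'',\varsigma'')$. Finally, let $\mathsf{out}_{j,\varsigma}$ be a max node over the two such min nodes with $\varsigma'\varsigma''=\varsigma$.

4. **Decisions.** Parts 1–3 use $O(d)$ states. The remaining $S_0\ge S/2$ states are decision states. The unknown parameter is $X\in\{\pm1\}^{S_0\times d}$. At decision state $s$, action $a\in\{\pm1\}$ has zero cost and
$$P^\circ_{s,a}(\mathsf{out}_{j,\varsigma})=\frac1{2d}\Big(1-a\varsigma\gamma\sum_kW_{jk}X_{sk}\Big)\ge\frac1{4d}.\tag{5}$$

The threshold is $b_1=0$.

**Lemma 8.** Each instance belongs to $\mathcal C(S,\tau)$ and has $g^*\le0$. For each $\lambda$, there is a vector $\bar h_\lambda$, independent of $X$, with $\|\bar h_\lambda\|_\infty\le1$ and $\mathbf T_\lambda\bar h_\lambda\le\bar h_\lambda$. Equality holds when $\lambda=\mu_k$.

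*Proof.* Set $\bar h(o)=0$ and $\bar h(z)=1$. With $u=\alpha\pm(\lambda-\mu_k)$, set
$$\bar h(y_{k,\pm})=\begin{cases}1,&u\ge0,\\1+u/\alpha,&-\alpha\le u\le0,\\u+\alpha,&u\le-\alpha.\end{cases}$$
This solves the Bellman equation at $y_{k,\pm}$, namely
$$\bar h(y)=\min\big\{1,\ u+\alpha+(1-\alpha)\max\{0,\bar h(y)\}\big\}.$$
The remaining states form an acyclic graph. Extend $\bar h$ to them by $\bar h=\mathbf T_\lambda\bar h$.

The value of $\mathsf{test}_k$ is the projection of $2-4d|\lambda-\mu_k|$ onto $[0,1]$. So all tests vanish except possibly one. Call its index $k$ and its value $f$. Then $\mathsf{out}_{j,\varsigma}$ has value $f(1+\varsigma W_{jk})/2$. By (5) and orthogonality, action $a$ at decision state $s$ has value
$$f\,(1-a\gamma X_{sk})/2.\tag{6}$$
Hence $\bar h(s)=f(1-\gamma)/2$ and $\mathbf T_\lambda\bar h(o)=(f-1)(1-\gamma)/2\le0$. Since $f=1$ at $\lambda=\mu_k$, the claims about $\bar h$ follow.

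*Assumption 1.* For $\beta\in(0,1)$, let $v$ be the fixed point of $v\mapsto\mathbf T_\lambda(\beta v)$, and put $h=\beta(v-v(o))$. Then $\mathbf T_\lambda h-h=(1-\beta)v$ has sup norm at most $1$. Therefore
$$|h(s)-\min_a\sigma_{s,a}(h)|\le2\quad\text{for every }s.$$
It follows that $|h(z)|\le2$ and that each loop has value at least $-2$. Consequently $|h(y_{k,\pm})|\le4$. Every other state is at most seven layers above these states and $o$, so $\|h\|_\infty\le18$. As $\beta\to1$, the span of $(1-\beta)v$ tends to zero. A limit point of $h$ thus solves the Bellman equation and has span at most $36$.

Now (1) gives $\rho_\lambda\le0$ for all $\lambda$. By Lemma 1, the instance is feasible and $g^*\le0$.

*Assumption 2.* Under all strategies, the expected time to reach $o$ is at most $t_0=8d+10$. Given $v$, put $F=v-h_\lambda$ and $\eta=\mathrm{sp}(\mathbf T_\lambda v-v)$. By (1), $F$ is within $\eta$ of $\mathbf T_\lambda v-\mathbf T_\lambda h_\lambda$.

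Choosing actions optimal for $h_\lambda$ and rows worst for $v$ gives a transition matrix $P$ with $F\le PF+\eta$. Exchanging the roles gives $P'$ with $F\ge P'F-\eta$. Stopping at $o$ yields $|F(s)-F(o)|\le t_0\eta$. Finally, $2t_0\le\tau$. ∎

### C.3 Two Lemmas on Nature's Strategy

Let $P^k$ be the kernel that relocates each next state to a maximizer of $\bar h_{\mu_k}$ in its cluster. The relocation rule does not depend on $X$.

Draw $X$ uniformly. Divide $T=\Phi\ell$ steps into $\Phi$ phases of length $\ell\ge3/\epsilon$. In phase $e$, nature uses $P^{k_e}$, where $(k_e)$ is a martingale on the tasks. This martingale is independent of $X$ and of the initial state and memory.

Write $k(t)$ for the task at time $t$, and define
$$\mathrm{Adv}=\mathbb E\sum_{t:\ s_t\text{ is a decision state}}a_tX_{s_t,k(t)},\qquad C_i=\mathbb E\Big[\sum_{t<T}c_i(s_t,a_t)\,\Big|\,X,(k_e)\Big].$$

**Lemma 9.** From any initial state, $\mathrm{Adv}\le T/20$ implies $\mathbb E\max\{C_0,C_1\}\ge2\epsilon T$.

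*Proof.* During task $k$, define the *gap* of $(s,a)$ as
$$c_{\mu_k}(s,a)+\sigma_{s,a}(\bar h_{\mu_k})-\bar h_{\mu_k}(s)\ge0.$$
Since $P^k$ attains the support function, the expected weighted cost of a phase is at least its expected total gap minus $2$.

By (6), a decision has gap $\frac\gamma2(1-aX_{sk})$. The weighted cost $u$ of a wait satisfies either $u\ge\alpha$ or $u\le-3\alpha$. In the first case, its gap is $u\ge\gamma/2$. In the second case $\bar h(y)<0$, so $P^k$ sends that loop to the root. A wait of this second kind can only be left over from before the phase began, and occurs at most once per phase.

Any ten consecutive steps contain a decision or a wait. Hence
$$\mathbb E\sum_tc_{\mu_{k(t)}}(s_t,a_t)\ge\frac\gamma2\Big(\frac T{10}-1-\Phi-\mathrm{Adv}\Big)-2\Phi\ge3\epsilon T-3\Phi\ge2\epsilon T.$$

Given the tasks up to time $t$, the pair $(s_t,a_t)$ is independent of the later tasks. Also, $c_\lambda$ is affine in $\lambda$. By the martingale property, the left side therefore equals
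$$\mathbb E\big[(1-\mu_{k_\Phi})C_0+\mu_{k_\Phi}C_1\big]\le\mathbb E\max\{C_0,C_1\}.\qquad∎$$

In particular, an $\epsilon$-optimal agent must have $\mathrm{Adv}>T/20$.

We write $\mathsf I$ for mutual information in nats. If $X'$ is any fixed collection of entries of $X$ and $\mathcal H$ is any random variable, Pinsker's inequality and the independence of the entries give
$$\sum_{X_{sk}\in X'}\mathbb E\big[\mathbb E(X_{sk}\mid\mathcal H)^2\big]\le2\,\mathsf I(X';\mathcal H).\tag{7}$$

**Lemma 10.** Fix the task sequence, a time interval and a set $\mathcal W$ of tasks. Let $\mathcal H$ consist of the memory and state at the start of the interval, together with all of the agent's random choices and observations during it. Suppose the starting memory and state have entropy at most $M'$, and let $q$ be the expected number of real and simulated transitions in the interval. Then
$$\sum_s\sum_{k\in\mathcal W}\mathbb E\big[\mathbb E(X_{sk}\mid\mathcal H)^2\big]\le2M'+4\gamma^2|\mathcal W|\,q.$$

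*Proof.* Let $X_{\mathcal W}$ denote the columns in $\mathcal W$. By independence,
$$\mathsf I(X_{\mathcal W};\mathcal H)\le\mathsf I(X_{\mathcal W};\mathcal H\mid X_{\mathcal W^c}).$$
Expand the right side by the chain rule. The starting memory and state contribute at most $M'$. The only other contributions come from transitions out of decision states.

Let $p$ be the row (5), and let $p^0$ be the same expression with the columns in $\mathcal W$ set to zero. For every $X$, orthogonality and $p^0\ge1/(4d)$ give
$$\mathrm{KL}(p\|p^0)\le\sum_{j,\varsigma}\frac{(p-p^0)^2}{p^0}\le\frac{2\gamma^2}d\sum_j\Big(\sum_{k\in\mathcal W}W_{jk}X_{sk}\Big)^2=2\gamma^2|\mathcal W|.$$
The law $p^0$ does not depend on $X_{\mathcal W}$, and relocation cannot increase divergence. So each transition contributes at most $2\gamma^2|\mathcal W|$, whatever the agent already knows. Apply (7). ∎

In the next two proofs, $(\tilde k_e)$ is a simple random walk started at $d/2$, and $(k_e)$ is this walk stopped at $\{0,d-1\}$. We take $\Phi\le d^2/1600$. By Kolmogorov's inequality, the walk is stopped with probability at most $1/100$. We also use the standard bound
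$$\max_k\ \mathbb P(\tilde k_{e+i}-\tilde k_e=k)\le(i+1)^{-1/2}.\tag{8}$$

### C.4 Proof of Theorem 5

For each $X$, choose a table $Z=Z(X)$ whose policy satisfies $g_0^\pi,g_1^\pi\le\epsilon$. Put $\iota_k=\mathsf I(X_{\cdot k};Z)$. The columns are independent, so $\sum_k\iota_k\le M$. Set $\Phi=\lfloor d^2/1600\rfloor$.

Fix the walk and a time $t$ with task $k$. Let $Y$ consist of the writable bits just before $s_t$ is revealed, together with the indicator of $s_{t-1}=o$. On this event, $s_t$ is a uniform decision state independent of $(X,Z,Y)$. Otherwise it is not a decision state. By (7), time $t$ contributes at most
$$\frac1{S_0}\sum_s\mathbb E\big|\mathbb E(X_{sk}\mid Z,Y)\big|\le\sqrt{2(\iota_k+w+1)/S_0}$$
to $\mathrm{Adv}$.

By (8), the expectation of $\iota_{k_e}$, restricted to the event that the walk has not stopped, is at most $M/\sqrt e$. Averaging over phases and using Jensen's inequality gives
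$$\frac{\mathrm{Adv}}T\le\frac1{100}+\sqrt{\frac{2(2M/\sqrt\Phi+w+1)}{S_0}}.$$
Suppose $M<cSd_*$ and $w\le cS$. Then the right side is at most $1/20$, whatever the phase length and the starting state and writable bits.

Let nature repeat the construction with independent walks. Let the phase lengths grow so quickly that each repetition occupies a $1-o(1)$ fraction of the time elapsed by its end. Condition on $X$ and all the walks, and let $\bar C^{(j)}$ be the larger of the two expected average costs at the end of repetition $j$.

Lemma 9 and Jensen's inequality give $\mathbb E\bar C^{(j)}\ge2\epsilon-o(1)$. The reverse Fatou lemma then gives $\mathbb E\limsup_j\bar C^{(j)}\ge2\epsilon$. So for some $X$ and some fixed sequence of kernels, one of the two costs has limiting average at least $2\epsilon$. This contradicts the choice of $Z$. ∎

### C.5 Proof of Theorem 6

Draw independent uniform decision states $U_t$ in advance, and let $s_t=U_t$ whenever $s_{t-1}=o$.

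**The first term.** Use one phase with a fixed task $k$ and length $T=\lceil\max\{N,S_0,3/\epsilon\}\rceil$. Let $\nu_s$ count the visits to decision state $s$. Then
$$\mathbb E\sum_s\nu_s^2\le T+T^2/S_0\le2T^2/S_0.$$
Take $\mathcal H$ as in Lemma 10, with $M'=0$ and $\mathcal W=\{k\}$. States and actions are $\mathcal H$-measurable, so Cauchy–Schwarz gives
$$\mathrm{Adv}\le\mathbb E\sum_s\nu_s\,|\mathbb E(X_{sk}\mid\mathcal H)|\le T\sqrt{8\gamma^2(N+T)/S_0}.$$
Lemma 9 forces $N+T>S_0/(3200\gamma^2)$. Hence $N=\Omega(S/\epsilon^2)$.

**The second term.** Put
$$L=\lceil5\cdot10^4M/S_0\rceil,\qquad G=\lfloor d^2/(1600L^2)\rfloor.$$
If $G=0$, then $Sd_*/M=O(1)$ and the first term suffices. Otherwise, take
$$\Phi=GL^2,\qquad \ell=\lceil\max\{N/\Phi,\ S_0,\ 3/\epsilon\}\rceil,$$
so that $T\ge N$. Divide the run into $G$ groups of $L^2$ phases. Each group lasts $T_0=\ell L^2$ steps.

For each group, let $\mathcal W$ be the set of tasks within $10L$ of its first task, so that $|\mathcal W|\le21L$. Call a time *regular* if the walk has not stopped and its task lies in $\mathcal W$. By Chebyshev's inequality and the bound on stopping, irregular times contribute at most $T/50$ to $\mathrm{Adv}$.

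Fix a group. Let $\nu_{sk}$ count its regular visits to decision state $s$ during task $k$. The sum $\sum_{s,k}\nu_{sk}^2$ is at most the number of ordered pairs of times in the group with the same $U_t$ and the same position of the unstopped walk. By (8), the expected number of ordered pairs of phases with the same position is at most $4L^3$. Since $\ell\ge S_0$,
$$\mathbb E\sum_{s,k}\nu_{sk}^2\le T_0+\frac{4\ell^2L^3}{S_0}\le\frac{5T_0^2}{S_0L}.$$

Apply Lemma 10 conditionally on the walk, with $M'=M+\log S\le2M$, and then average over the walk. Let $q$ be the expected number of real and simulated transitions in the group. By Cauchy–Schwarz, the group's regular times contribute at most
$$\sqrt{\frac{5T_0^2}{S_0L}\,(4M+84\gamma^2Lq)}=T_0\sqrt{\frac{20M}{S_0L}+\frac{420\gamma^2q}{S_0}}.$$
The values of $q$ sum to at most $N+T$. By concavity,
$$\frac{\mathrm{Adv}}T\le\frac1{50}+\sqrt{4\cdot10^{-4}+\frac{420\gamma^2(N+T)}{GS_0}}.$$
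Lemma 9 therefore forces $N+T>10^{-6}GS_0/\gamma^2$.

On the other hand, $L\le d\le\min\{S_0,c_0/\epsilon\}$ gives
$$T\le N+GL^2(S_0+3/\epsilon+1)\le N+5c_0GS_0/\epsilon^2.$$
For small $c_0$, we conclude that
$$N=\Omega\Big(\frac{GS}{\epsilon^2}\Big)=\Omega\Big(\frac S{\epsilon^2}\Big(\frac{Sd_*}M\Big)^2\Big).$$
This argument allows arbitrary memory contents at the start of every group, including the first. It therefore also proves the claim about initial memory.

**Ergodic Wasserstein instances.** For each state of a max node, add a singleton *feeder* state whose nominal transition goes to that state at zero cost. This uses $O(d)$ more states, and the preceding arguments are unchanged.

Fix a small $\zeta>0$ and mix every nominal row with weight $\zeta/2$ of the uniform distribution. Use the $W_l$ ball of radius $R$, with distance $R(1-\zeta)^{-1/l}$ within clusters and $R(4S/\zeta)^{1/l}$ between them.

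Nature can now move at most $1-\zeta$ mass in total, and at most $\zeta/(4S)$ between clusters. Every singleton therefore has positive probability in every row, and every other state has positive probability from its feeder. All induced chains are irreducible and aperiodic.

The new and old uncertainty sets are within Hausdorff distance $O(\zeta)$ in total variation. For small $\zeta$, the proof of Lemma 8 changes as follows.

- The span argument gives $\mathrm{sp}(h)\le36+O(\zeta)\,\mathrm{sp}(h)$, so $\mathrm{sp}(h)\le40$.
- The old worst-case hitting time still has drift at most $-1/2$ away from $o$. Hitting times thus at most double, and Assumption 2 holds.
- Inequality (1) gives $\rho_\lambda\le O(\zeta)$. With $b_1=\epsilon/4$, the instance is feasible and $g^*\le\epsilon/4$.

If $N$ is below the claimed bound, choose $T$ as above and then take $\zeta\ll\epsilon/(N+T)$. The agent's interactions with the old and new instances differ by $O(\zeta(N+T))$ in total variation. On some old instance, one expected average cost is at least $2\epsilon$. On the corresponding new instance it is at least $3\epsilon/2$, which contradicts $\epsilon$-optimality. ∎
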